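\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Realization and Converse Passivity Properties\\ of Meshed District Heating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution network of a multi-producer district heating system with quadratic friction, no heat losses and flows at hydraulic equilibrium. We prove that the pumps in its loops can be eliminated: if they impose any continuous homogeneous function of the terminal flows, then a larger network made only of pipes reproduces the terminal heat flows with arbitrarily small relative error, over all time horizons. This allows us to determine all the continuous supply rates for which every pipe network is dissipative when the terminal flows vary in a full-dimensional set, however small. They are exactly those that dominate the flux of a convex function of temperature. Hence the shifted passivity known for constant flows has no network-independent extension to equilibria where different supply temperatures mix. Moreover, at a nondegenerate equilibrium of this kind, any continuously differentiable controller whose flow proportions respond to the consumers' temperatures to first order is destabilized by some pipe network.
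\end{abstract}

\section{Introduction}

District heating (DH) systems are moving from one plant and a tree of pipes to several producers, with different supply temperatures, that feed a meshed network. Passivity is attractive in this setting because it can certify a controller without knowledge of the network to which it will be connected.

For the hydraulic variables this approach has succeeded. Pressure regulation with a single producer is treated in \cite{DK11,DJOW14}. Machado, Cucuzzella and Scherpen \cite{MCS22} prove that the flow dynamics of meshed multi-producer systems are shifted passive, and a plug-and-play framework for pressure and flow control is given in \cite{Str24}. Properties of hydraulic equilibria are studied in \cite{Jee23,HAP25}.

For the temperatures, \cite[Theorem~4]{MCS22} establishes shifted passivity with a quadratic storage function, the ectropy, building on \cite{Han99}. The result holds for meshed topologies, but it assumes constant flows. The model of \cite{MCS22} also places a pump on every fundamental loop, including the \emph{residual branches} of the distribution network, and \cite[Remark~4]{MCS22} raises the question of what changes without these pumps. Further thermal passivity analyses appear in \cite{Ahm23,EG26}. In \cite{MFCS23}, producer and consumer temperatures are regulated with variable flows; the loop flows are treated as independent variables and the supply layer's temperatures are shown to be bounded. In the opposite direction, \cite{Fri25} shows for a system with two suppliers that mixing, transport delay and the consumers' flow adjustments can cause oscillations.

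Since consumers regulate their heat intake through their flow, a basic question remains. Which passivity properties do all meshed networks share when the flows vary and the loops have no pumps? One may hope that friction, which selects the flows by a convex minimization, supplies useful structure. We show that it yields no thermal dissipation inequality beyond those that hold for arbitrary flows.

\medskip
\noindent{\bf Contributions:} We work with the model of \cite{MCS22} for one layer of the distribution network, with the flows at hydraulic equilibrium (Assumption~\ref{as:1}). No bound is placed on the size of the networks or on their parameters.
\begin{enumerate}[label=(\roman*), wide, labelindent=0pt]
\item A network whose pumps impose any continuous homogeneous law on the loop flows can be imitated, to any accuracy, by a network of pipes alone with the same total volume. The estimate covers all inputs, including flow reversals, and all time horizons (Theorems~\ref{th:hyd} and~\ref{th:thermal}).
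\item For terminal flows that keep their signs and vary in a full-dimensional compact set, we characterize the continuous supply rates that are valid for all pipe networks. The rates may depend on the equilibrium, and the storage function may be chosen freely for each network (Theorem~\ref{th:pass}). At an equilibrium where the supplies mix, and within the range of the supply temperatures, a shifted inequality of this kind says no more than the energy balance (Corollary~\ref{cor:shift}).
\item Consider any $C^1$ controller, centralized or not, at a nondegenerate operating point where unequal supply temperatures mix. If its flow proportions respond to the consumers' temperatures to first order, then some pipe network destabilizes it (Theorem~\ref{th:control}).
\end{enumerate}

The closest realization results we know of are universal approximation theorems for static maps. They use diodes and active amplifiers \cite{SM23}, or negative differential conductance \cite{LB26}. Flow switching in rigid nonlinear channel networks is demonstrated in \cite{Case19}. Here the only element is a pipe with monotone friction, and the object realized is a dynamical system. We borrow three ideas from other fields: the lift of a graph to its abelian cover, on which a harmonic form acquires a potential \cite{KS01}; differentiation with respect to the weights of a ridge function \cite{Les93}; and the derivation of a second law by separating convex sets \cite{FL83}.

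\medskip
\noindent{\bf Notation:} We write $x^\pm=\max(\pm x,0)$ and $f(x)=x|x|$. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_i$, the identity matrix is $\mathrm{Id}$, and $\|\cdot\|$ is the $\ell^1$ norm. Steady-state values carry a bar. Convergence in $C^1$ on a compact set means uniform convergence there of values and first derivatives.

\section{System Setup}

We view one layer of the distribution network, say the supply layer, as an open system. It is a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ without self-loops, possibly with parallel edges. Edges are pipes and nodes are junctions. Each edge $e$ is oriented from a tail $e_-$ to a head $e_+$, and the incidence matrix $B$ has entries $-1$ and $+1$ at these nodes, respectively.

A fixed number $n\ge3$ of nodes, labeled $1,\dots,n$, are \emph{terminals}, where producers, tanks or consumers are connected. The external flow into terminal $k$ is $d_k$, so that $d$ belongs to $\mathcal D=\{d\in\mathbb R^n:\mathbf 1^\top d=0\}$. We set $d_v=0$ at the other nodes. The edge flows $q$ satisfy the mass balance
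\begin{equation}\label{eq:mass}
Bq+d=0.
\end{equation}

\begin{assumption}\label{as:1}
(i) The density and specific heat of water equal one, and gravity and heat losses are neglected. (ii) Friction in edge $e$ causes the pressure drop $K_ef(q_e)$. (iii) At each time, the flows are at the hydraulic equilibrium for the current terminal flows. (iv) Each \emph{cell} $j\in\mathcal X:=\mathcal E\cup\mathcal N$ is perfectly mixed and has a constant volume $V_j$. (v) The parameters $K_e$ and $V_j$ may take any positive values.
\end{assumption}

\begin{remark}
Items (i), (ii) and (iv) are those of the unreduced model in \cite[Proposition~1 and Theorem~2]{MCS22}. Item (iii) is the time-scale separation of \cite[Section~5]{MCS22}, except that the flows need not be constant. Concerning (v), for a fixed friction factor a pipe of length $\ell$ and diameter $\delta$ has $K_e\propto\ell/\delta^5$ and $V_e\propto\ell\delta^2$, so the two parameters are independent.
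\end{remark}

We call a function $\varphi$ on $\mathcal D$ \emph{homogeneous} if $\varphi(\sigma d)=\sigma\varphi(d)$ for all real $\sigma$. For a function defined only on a cone, we require this for $\sigma>0$.

\begin{definition}
A \emph{flow law} is a continuous homogeneous map $\varphi:\mathcal D\to\mathbb R^{\mathcal E}$ such that $q=\varphi(d)$ satisfies \eqref{eq:mass}. A \emph{pumped network} is a graph in which every terminal has degree one, together with an arbitrary flow law. A \emph{pipe network} is a graph whose flows are determined by \eqref{eq:mass} and
\begin{equation}\label{eq:friction}
p_{e_-}-p_{e_+}=K_ef(q_e),\qquad e\in\mathcal E,
\end{equation}
for some node pressures $p$.
\end{definition}

Any flow law can be enforced by placing a pump on each chord of a spanning tree, as in \cite{MCS22}. The chord flows are then free, and the tree flows follow linearly from \eqref{eq:mass}. In a pipe network, $q(d)$ is the unique minimizer of $\sum_eK_e|q_e|^3$ under \eqref{eq:mass}, so it is a flow law too. Pressure falls along each of its streams. Hence they form no directed cycle, and $|q_e(d)|\le\|d\|$.

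Let $u_k$ be the temperature of the water offered at terminal $k$. For both types of network, the temperatures obey
\begin{equation}\label{eq:thermal}
V_j\dot T_j=\mathcal F_j(T,u,q,d),\qquad j\in\mathcal X,
\end{equation}
where, for $e\in\mathcal E$ and $v\in\mathcal N$,
\begin{align*}
\mathcal F_e&=q_e^+(T_{e_-}-T_e)+q_e^-(T_{e_+}-T_e),\\
\mathcal F_v&=\sum_{e:\,e_+=v}q_e^+(T_e-T_v)+\sum_{e:\,e_-=v}q_e^-(T_e-T_v)+d_v^+(u_v-T_v).
\end{align*}
The \emph{port temperature} is $\vartheta_k=u_k$ if $d_k\ge0$, and $\vartheta_k=T_k$ otherwise. Thus $d_k\vartheta_k$ is the heat flow into terminal $k$. Inputs are measurable and locally bounded. Inlet and initial temperatures lie in a compact interval $I$ of length $\Delta>0$, and then all temperatures remain in $I$.

\section{Hydraulic Realization}

In this section we replace pumps by pipes. This cannot be done on the same graph, because pumps can drive water around a cycle and friction cannot. We therefore first split the network into many thin copies.

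Let $(\mathcal G,\varphi)$ be a pumped network. Fix a spanning tree, with chords $c=1,\dots,r$. No chord is incident to a terminal. For $M\ge2$, the \emph{lift} $\mathcal G_M$ has one copy $(j,z)$ of each edge and each non-terminal node $j$ for every $z\in\{0,\dots,M-1\}^r$. The terminals are shared by all copies. Tree edges stay within their copy, whereas the chord $(c,z)$ runs from $(c_-,z)$ to $(c_+,z+\mathbf e_c)$, with addition modulo $M$. Giving each copy of $e$ the flow $\varphi_e(d)/M^r$ defines a flow law $\varphi_M$ on $\mathcal G_M$.

We need two lemmas, proved in Appendices~\ref{app:scales} and~\ref{app:dense}. The first identifies the flows when the friction coefficients have different orders of magnitude.

\begin{lemma}\label{le:scales}
Give each edge of a graph a level $l(e)\in\{0,1,2\}$ and a number $k_e>0$. Let $q^0$ be a flow law with the following property: for each $d$ and each level $l$ there is a node potential $p^l$ such that
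\[
p^l_{e_-}-p^l_{e_+}=\begin{cases}k_ef(q^0_e(d)),& l(e)=l,\\ 0,& l(e)>l.\end{cases}
\]
Let $q^\eta$ be the flow of the pipe network with $K_e=k_e\eta^{l(e)}$. Then, as $\eta\downarrow0$, we have $q^\eta\to q^0$, and the pressures converge to $p^0$ up to an additive constant, uniformly on compact sets. On a compact set where no component of $q^0$ vanishes, the flows converge in $C^1$.
\end{lemma}

The second concerns a single loop of three equal pipes. For real $\alpha,\beta$, let $g=g(\alpha,\beta)$ be the unique solution of
\begin{equation}\label{eq:g}
f(\alpha+\beta-g)=f(g-\alpha)+f(g-\beta).
\end{equation}
The function $g$ is continuous and homogeneous. Substitution shows that
\begin{equation}\label{eq:sqrt}
g(\alpha,\beta)=\sqrt{2\alpha\beta}\qquad\text{if }0<\beta/2<\alpha<2\beta,
\end{equation}
and in this range the three arguments of $f$ in \eqref{eq:g} are positive. Let $\mathcal S$ be the set of finite sums $\sum_jg(\alpha_j(d),\beta_j(d))$, where $\alpha_j,\beta_j$ are linear forms on $\mathcal D$. By homogeneity, $\mathcal S$ is a vector space.

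\begin{lemma}\label{le:dense}
\begin{enumerate}[label=(\Roman*), wide, labelindent=0pt]
\item Every continuous homogeneous function on $\mathcal D$ is a limit of elements of $\mathcal S$, uniformly on the unit sphere.
\item Let $U\subset\mathcal D$ be an open cone on which some linear form is positive, and let $D\subset U$ be compact. Every homogeneous $C^1$ function on $U$ is a limit, in $C^1$ on $D$, of elements of $\mathcal S$ in which each pair $(\alpha_j,\beta_j)$, or its negative, satisfies the inequalities in \eqref{eq:sqrt} throughout $D$.
\end{enumerate}
\end{lemma}

The main result of this section follows. When flows on two graphs are compared, an edge that is missing from one of them has zero flow there.

\begin{theorem}\label{th:hyd}
Let Assumption~\ref{as:1} hold. Let $(\mathcal G,\varphi)$ be a pumped network, and let $\varepsilon,R_1,\dots,R_n>0$. Then there exist $M$ and a pipe network $\mathcal G'$, obtained from $\mathcal G_M$ by replacing some edges with new edges and nodes, such that the following holds for all $d\in\mathcal D$:
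\begin{enumerate}[label=(\Roman*), wide, labelindent=0pt]
\item Its flows satisfy $\|q'(d)-\varphi_M(d)\|\le\varepsilon\|d\|$.
\item Up to a common constant, its terminal pressures satisfy $|p'_k-R_kf(d_k)|\le\varepsilon\|d\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:dense}.(I), there is a flow law $\hat\varphi$ on $\mathcal G$ whose chord flows belong to $\mathcal S$ and which satisfies $\|\hat\varphi(d)-\varphi(d)\|\le\varepsilon\|d\|/3$.

\emph{Step 1: a substitute for one chord.} On $\mathcal D$, every linear form can be written as $\sum_k\gamma_kd_k$ with all $\gamma_k>0$, by adding a large constant to its coefficients. To \emph{feed} a node with this form means to join each terminal $k$ to the node by an edge with flow $\gamma_kd_k$.

Let $\hat\varphi_c=\sum_jg_j$, where $g_j=g(\alpha_j,\beta_j)$. The \emph{driver} of chord $c$ has nodes $a,b$ and, for each $j$, nodes $v_j,v_j'$. It has an inlet edge ending at $a$ and an outlet edge starting at $b$, both with flow $\hat\varphi_c$. Its \emph{inner} edges and their flows are
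\[
v_j\to a:\ \alpha_j+\beta_j-g_j,\qquad v_j\to v_j':\ g_j-\beta_j,\qquad v_j'\to b:\ g_j-\alpha_j.
\]
We feed the nodes $v_j$, $v_j'$, $a$ and $b$ with the respective forms
\[
\alpha_j,\qquad \beta_j-\alpha_j,\qquad -\textstyle\sum_j(\alpha_j+\beta_j),\qquad \sum_j\alpha_j.
\]
Mass is then balanced at every node of the driver. The feeds add up to the zero form on $\mathcal D$, so their coefficient vectors add up to a multiple of $\mathbf 1$. Consequently, $r$ drivers, one for each chord, together take a flow $\Gamma d_k$ from terminal $k$, where $\Gamma\ge0$ does not depend on $k$.

\emph{Step 2: the graph and its intended flows.} In $\mathcal G_M$, replace each chord $(c,z)$ with $z_c=M-1$ by a driver of $c$, whose inlet starts at the tail of that chord and whose outlet ends at its head. This gives $\mathcal G'$, with $M^{r-1}$ drivers for each chord. Put $\kappa=(M^r+\Gamma M^{r-1})^{-1}$. Define $q^0$ as $\kappa\hat\varphi_e$ on each remaining copy of $e$, and as $\kappa$ times the flows of Step~1 in the drivers and their feeds. The flow leaving terminal $k$ is $\kappa(M^r+\Gamma M^{r-1})d_k=d_k$, so $q^0$ is a flow law.

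The remaining copies contribute at most $\|\frac{M}{M+\Gamma}\hat\varphi-\varphi\|$ to $\|q^0-\varphi_M\|$. The removed chords and the drivers contribute at most $C\|d\|/M$, with $C$ independent of $M$. We fix $M$ so large that $\|q^0-\varphi_M\|\le2\varepsilon\|d\|/3$.

\emph{Step 3: the friction coefficients.} We verify the hypothesis of Lemma~\ref{le:scales}. Level~0 consists of the edges incident to terminals. Each takes a constant share $\gamma>0$ of some $d_k$, and we set $k_e=R_k/\gamma^2$. The potential $p^0$ equals $R_kf(d_k)$ at terminal $k$ and zero elsewhere.

Level~1 consists of the inner edges of the drivers, with $k_e=\kappa^{-2}$. We take $p^1=f(\alpha_j+\beta_j-g_j)$ at $v_j$, $p^1=f(g_j-\alpha_j)$ at $v_j'$, and $p^1=0$ elsewhere. The condition on the edge $v_j\to v_j'$ is \eqref{eq:g}.

Level~2 consists of all other edges, again with $k_e=\kappa^{-2}$. Choose a potential $P$ on $\mathcal G$ with $P_{e_-}-P_{e_+}=f(\hat\varphi_e)$ on the tree edges. Put $w_c=f(\hat\varphi_c)-P_{c_-}+P_{c_+}$ and
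\begin{equation}\label{eq:unwind}
p^2_{(v,z)}=P_v-w^\top z.
\end{equation}
This potential has the required drop on the copies of tree edges. On a remaining chord $(c,z)$, the sum $z+\mathbf e_c$ involves no reduction modulo $M$, so the drop is $P_{c_-}-P_{c_+}+w_c=f(\hat\varphi_c)$. Each driver node $a$ or $b$ has a single edge of level~2, so $p^2$ extends to it. The other nodes have no such edge.

Lemma~\ref{le:scales} now gives (I) and (II) on the unit sphere for small $\eta$. They extend to $\mathcal D$ by scaling.
\end{proof}

\begin{remark}
The number $w_c$ is the pressure that a pump on chord $c$ would have to produce if all friction coefficients were one. Formula \eqref{eq:unwind} turns it into an ordinary pressure difference between neighboring copies. A single loop thus becomes a helix with $M$ turns that is driven only at its two ends. However much water a driver needs, its share tends to zero as $M$ grows.
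\end{remark}

\section{Thermal Realization}

In this section we show that the pipe network of Theorem~\ref{th:hyd} inherits the thermal behavior of the pumped network.

\subsection{Trajectories}

For a function $\psi$ on $I$, we define its net flux into the network as
\[
s_\psi(d,\vartheta)=\sum_{k=1}^nd_k\psi(\vartheta_k).
\]
We also write $\|T\|_V=\sum_jV_j|T_j|$. The following properties are standard for compartmental systems.

\begin{lemma}\label{le:balance}
Let $T$ solve \eqref{eq:thermal} with flows that satisfy \eqref{eq:mass}.
\begin{enumerate}[label=(\Roman*), wide, labelindent=0pt]
\item If $\psi$ is continuous and convex, then the increase of $\sum_jV_j\psi(T_j)$ over $[0,t]$ is at most $\int_0^ts_\psi(d,\vartheta)$.
\item Let $\hat T$ be piecewise absolutely continuous, with $V_j\dot{\hat T}_j=\mathcal F_j(\hat T,u,q,d)+\varrho_j$. Let $J(t)$ be the sum of the $\|\cdot\|_V$ norms of its jumps in $[0,t]$. Then
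\[
\int_0^t\sum_kd_k^-|T_k-\hat T_k|\le\|T(0)-\hat T(0)\|_V+J(t)+\int_0^t\|\varrho\|.
\]
\item If $\hat T$ and $u$ take values in $I$, then for any flows
\[
\|\mathcal F(\hat T,u,q,d)-\mathcal F(\hat T,u,\tilde q,\tilde d)\|\le\Delta\big(2\|q-\tilde q\|+\|d-\tilde d\|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mass}, for all $T$ and $u$ we have the energy balance
\begin{equation}\label{eq:energy}
\sum_j\mathcal F_j(T,u,q,d)=\sum_k(d_k^+u_k-d_k^-T_k).
\end{equation}
For differentiable $\psi$, convexity gives $\psi'(T_j)\mathcal F_j(T,u,q,d)\le\mathcal F_j(\psi(T),\psi(u),q,d)$, where $\psi$ acts componentwise. Summing over $j$ proves (I), and the general case follows by uniform approximation. The error $E=T-\hat T$ satisfies $V_j\dot E_j=\mathcal F_j(E,0,q,d)-\varrho_j$. The same computation with $\psi=|\cdot|$ gives $\frac{\mathrm d}{\mathrm dt}\|E\|_V\le-\sum_kd_k^-|E_k|+\|\varrho\|$ almost everywhere, which proves (II). For (III), each of $q_e^+,q_e^-$ occurs in two components of $\mathcal F$ and each $d_k^+$ in one, and $|q_e^+-\tilde q_e^+|+|q_e^--\tilde q_e^-|=|q_e-\tilde q_e|$.
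\end{proof}

\begin{theorem}\label{th:thermal}
Let Assumption~\ref{as:1} hold. For every pumped network of total volume $V_{\rm tot}$ and every $\varepsilon>0$, there is a pipe network with the same terminals and the same total volume whose port temperatures $\vartheta'$ satisfy the following:
\begin{enumerate}[label=(\Roman*), wide, labelindent=0pt]
\item For every common input $(d(\cdot),u(\cdot))$, all initial states and all $t\ge0$,
\begin{equation}\label{eq:emul}
\int_0^t\sum_k|d_k|\,|\vartheta_k'-\vartheta_k|\le\Delta V_{\rm tot}+\varepsilon\Delta\int_0^t\|d\|.
\end{equation}
For each initial state of the pumped network, there is an initial state of the pipe network for which the term $\Delta V_{\rm tot}$ can be omitted.
\item For any equilibria of the two networks with a common input, $\sum_k|d_k||\vartheta_k'-\vartheta_k|\le\varepsilon\Delta\|d\|$.
\end{enumerate}
The pressure estimate of Theorem~\ref{th:hyd}.(II) can be met at the same time.
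\end{theorem}

\begin{proof}
Take $\mathcal G'$ from Theorem~\ref{th:hyd} with tolerance $\varepsilon/2$. The terminals keep their volumes, and each copy of a cell $j$ receives $V_j/M^r$. The volume of the removed chords is divided among the new cells.

Let $T$ be the trajectory of the pumped network. Define $\hat T$ to be $T_k$ at terminal $k$, $T_j$ on every copy of $j$, and a constant in $I$ on the new cells. On the union of $\mathcal G_M$ and $\mathcal G'$, the function $\hat T$ solves \eqref{eq:thermal} exactly for the flows $\varphi_M(d)$, since the flows and volumes of the copies are scaled by the same factor. By Lemma~\ref{le:balance}.(III), it solves the equations of $\mathcal G'$ with a residual $\|\varrho\|\le\varepsilon\Delta\|d\|$. Lemma~\ref{le:balance}.(II) gives \eqref{eq:emul}, and the initial term vanishes if $\mathcal G'$ starts at $\hat T(0)$. Claim (II) follows by dividing by $t$ and letting $t\to\infty$.
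\end{proof}

\subsection{Equilibria and Linearizations}

From now on the terminals are split into nonempty sets $\mathcal P$ of producers and $\mathcal C$ of consumers. Let $\mathcal D_+$ be the cone on which $d_k>0$ for $k\in\mathcal P$ and $d_i<0$ for $i\in\mathcal C$. Only $u=(u_k)_{k\in\mathcal P}$ matters on this cone, and we write $y=(T_i)_{i\in\mathcal C}$.

An \emph{allocation} for $d\in\mathcal D_+$ is a nonnegative matrix $(\pi_{ki})_{k\in\mathcal P,i\in\mathcal C}$ with row sums $d_k$ and column sums $|d_i|$. It produces the temperatures
\begin{equation}\label{eq:alloc}
y_i=\frac1{|d_i|}\sum_{k\in\mathcal P}\pi_{ki}u_k.
\end{equation}
An \emph{allocation law} is a continuous homogeneous choice of allocations $\pi(d)$ on an open cone in $\mathcal D_+$.

A pipe network has an equilibrium for every constant input, obtained by following its streams from the producers; stagnant cells may have any temperature. Each $y_i$ is a convex combination of the $u_k$. By \eqref{eq:energy}, the coefficients come from an allocation $\pi(d)$, which records how much water travels from each producer to each consumer.

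We call a network \emph{regular} at $d\in\mathcal D_+$ if its flow law is $C^1$ near $d$, no flow vanishes, and the streams form no directed cycle. The equilibrium is then unique, and linearizing \eqref{eq:thermal} gives a transfer matrix $G(\lambda)=[G_d(\lambda)\ \ G_u(\lambda)]$ from the variations of $(d,u)$ to that of $y$. It is computed cell by cell along the streams, and the denominator for cell $j$ is $V_j\lambda$ plus the flow through $j$. Hence, for real $\lambda\ge0$, $G$ depends continuously on $\lambda$, $u$, the flows, their derivatives with respect to $d$, and the volumes. This remains true if some volumes are zero. With positive volumes, $G(\lambda)\to0$ as $\lambda\to\infty$.

\begin{proposition}\label{pr:lin}
Consider a pumped network whose flow law is given only on an open cone $U\subset\mathcal D_+$, where it is regular and has positive components. Let $D\subset U$ be compact. Then there are pipe networks, regular on $D$, whose transfer matrices converge to that of the pumped network, uniformly for $d\in D$ and for $u$ and $\lambda\ge0$ in bounded sets. In particular, their allocations converge in $C^1$ on $D$.
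\end{proposition}

\begin{proof}
We repeat the construction of Theorem~\ref{th:hyd}, now choosing $\hat\varphi$ by Lemma~\ref{le:dense}.(II). Then $\hat\varphi$ is positive on $D$, and replacing $\varphi$ by $\hat\varphi$ changes $G$ arbitrarily little. For the moment, let $\mathcal G'$ carry the flows $q^0$, and give the terminals, the copies and the new cells the volumes $V_k$, $\kappa V_j$ and $0$, respectively.

No component of $q^0$ vanishes on $D$. At each driver node $v_j$, the two inner streams both leave or both enter. Thus no stream crosses a driver, and there is no cycle inside one. Producers only emit water and consumers only receive it. A directed cycle in $\mathcal G'$ would therefore project to one in $\mathcal G$, so $\mathcal G'$ is regular.

By the \emph{response} of a cell we mean its equilibrium temperature and its transfer function from $(d,u)$. A path that goes upstream through the copies uses each chord of $\mathcal G$ at most once, and so lowers each coordinate of $z$ by at most one. Hence the response of $(j,z)$ depends only on $j$ and the set $\{c:z_c=0\}$, and not on $M$. If this set is empty, no driver lies upstream, and the response is that of $j$ in $(\mathcal G,\hat\varphi)$. The responses of the new cells likewise come from a finite list independent of $M$. Each consumer receives constant shares of its flow from its incident edges. The copies with no zero coordinate have total share $\kappa(M-1)^r$, which tends to one. Therefore $G$ converges as $M\to\infty$.

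For fixed $M$, Lemma~\ref{le:scales} and the continuity of $G$ allow us to replace $q^0$ by $q^\eta$ and the zero volumes by small positive ones. Finally, $G_u(0)$ has entries $\pi_{ki}(d)/|d_i|$, and $G_d(0)$ at $u=\mathbf e_k$ gives their derivatives.
\end{proof}

It follows that, up to approximation, mass balance and homogeneity are the only restrictions on how a pipe network distributes heat in steady state.

\begin{corollary}\label{cor:alloc}
On each compact subset $D$ of its domain, every allocation law is a uniform limit of allocations of pipe networks. If the law is $C^1$ and has positive entries, the convergence can be taken in $C^1$.
\end{corollary}

\begin{proof}
Attach each terminal $k$ to a new node $k'$. For $k\in\mathcal P$ and $i\in\mathcal C$, add an edge $k'\to i'$ with flow $\pi_{ki}(d)$. The second claim is Proposition~\ref{pr:lin} for this network. For the first, restrict the chord flows to the radial projection of $D$, extend them to odd continuous functions on the unit sphere, and apply Theorem~\ref{th:thermal}.(II) with $u=\mathbf e_k$.
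\end{proof}

\section{Passivity Properties}

In this section we determine the dissipation inequalities common to all pipe networks. The terminal flows may vary in a set $D$ that satisfies the following assumption; an arbitrarily small closed ball is allowed.

\begin{assumption}\label{as:2}
The set $D\subset\mathcal D_+$ is nonempty, compact, and equal to the closure of its interior in $\mathcal D$.
\end{assumption}

The port variables $x=(d,\vartheta)$ range over $X=D\times I^n$. Let $Z\subset X$ be the compact set of points whose consumer temperatures are produced from their producer temperatures by some allocation, as in \eqref{eq:alloc}. It contains the port values of all equilibria of pipe networks with $d\in D$.

\begin{definition}[\cite{Wil72}]
A network is \emph{dissipative} with supply rate $s:X\to\mathbb R$ if there is a function $\mathcal H:I^{\mathcal X}\to[0,\infty)$ such that $\mathcal H(T(t))-\mathcal H(T(0))\le\int_0^ts(x)$ along all trajectories with $d(\cdot)$ in $D$.
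\end{definition}

To include shifted passivity, we let the supply rate $s(x;\bar x)$ depend on the port value $\bar x$ of an equilibrium. The basic example is
\begin{equation}\label{eq:ectropy}
s_{\rm ec}(x;\bar x)=\tfrac12\sum_kd_k(\vartheta_k-\bar\vartheta_k)^2.
\end{equation}
If $d\equiv\bar d$, then $T-\bar T$ solves \eqref{eq:thermal} with input $u-\bar u$. Lemma~\ref{le:balance}.(I) then shows that the shifted ectropy $\frac12\sum_jV_j(T_j-\bar T_j)^2$ is a storage function for \eqref{eq:ectropy}, whatever the network. This is the open-system form of the inequality behind \cite[Theorem~4]{MCS22}.

We say that $s:X\to\mathbb R$ \emph{dominates a convex flux} if $s\ge s_\psi$ on $X$ for some continuous convex $\psi:I\to\mathbb R$. The next lemma, proved in Appendix~\ref{app:cycle}, states that any other supply rate has a negative average over a finite cycle of operating points that requires only storage and mixing.

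\begin{lemma}\label{le:cycle}
Let $s:X\to\mathbb R$ be continuous and not dominate a convex flux. Then there exist a finite set $\Theta\subset I$, points $x^j=(d^j,\vartheta^j)\in D\times\Theta^n$, weights $\mu_j>0$ with sum one ($j=1,\dots,L$), and a row-stochastic matrix $\Lambda$ on $\Theta\times\Theta$, such that
\[
\sum_j\mu_js(x^j)<0,\qquad \sum_\theta\Lambda(\theta',\theta)\,\theta=\theta',\qquad\sum_j\omega^j_\theta=0
\]
for all $\theta,\theta'\in\Theta$, where
\[
\omega^j_\theta=\mu_j\Big(\sum_{k\in\mathcal P:\,\vartheta^j_k=\theta}d^j_k-\sum_{i\in\mathcal C}|d^j_i|\,\Lambda(\vartheta^j_i,\theta)\Big).
\]
\end{lemma}

We can now prove the main result of the paper.

\begin{theorem}\label{th:pass}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $s:X\times Z\to\mathbb R$ be continuous, and let $\bar x\in Z$.
\begin{enumerate}[label=(\Roman*), wide, labelindent=0pt]
\item If $s(\cdot;\bar x)$ dominates a convex flux $s_\psi$, then every network, pumped or not, is dissipative with supply rate $s(\cdot;\bar x)$ and storage function $\sum_jV_j(\psi(T_j)-\min\psi)$.
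\item Otherwise, there are pipe networks with equilibria whose port values $\bar x'$ are arbitrarily close to $\bar x$, and which are not dissipative with supply rate $s(\cdot;\bar x')$.
\end{enumerate}
Hence all pipe networks are dissipative at all their equilibria if and only if $s(\cdot;\bar x)$ dominates a convex flux for every $\bar x\in Z$.
\end{theorem}

\begin{proof}
Claim (I) is Lemma~\ref{le:balance}.(I). For (II), apply Lemma~\ref{le:cycle} to $s(\cdot;\bar x)$. Let $x^\circ(t)$ be the signal of period one that takes the values $x^1,\dots,x^L$ during consecutive \emph{phases} of lengths $\mu_1,\dots,\mu_L$. We construct a pipe network that nearly follows $x^\circ$. Below, $\delta>0$ is small, and $C$ denotes constants independent of $\delta$.

\emph{Step 1: storage tubes.} Put $W^j_\theta=W+\sum_{l\le j}\omega^l_\theta$, with $W$ so large that all these numbers are positive. Then $W^0_\theta=W^L_\theta$. Also, $\sum_\theta W^j_\theta=|\Theta|W$ for each $j$, since $\mathbf 1^\top d^j=0$. For each $j$, divide $[0,|\Theta|W]$ into consecutive intervals of lengths $W^j_\theta$, labeled by $\theta$ in increasing order. Let $\ell$ index the pieces of the common refinement. Piece $\ell$ has a length $v_\ell$ and labels $\theta^j_\ell$, which satisfy $\theta^0_\ell=\theta^L_\ell$ and
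\begin{equation}\label{eq:tubes}
\sum_{\ell:\,\theta^j_\ell=\theta}v_\ell=W^j_\theta .
\end{equation}
For each piece we take a \emph{tube}, that is, a path of $\nu$ cells of volume $v_\ell/\nu$ that starts and ends with a node. Here $\nu\ge\max(3,\delta^{-2})$ is odd.

\emph{Step 2: the graph and a flow schedule.} Attach each terminal $k$ to a new node $k'$, and take one junction for each $\theta\in\Theta$. Join every junction to every node $k'$ and to both ends of every tube. Add also direct edges $k'\to i'$ for $k\in\mathcal P$ and $i\in\mathcal C$. All cells outside the tubes have volume $\delta$, and their number does not depend on $\delta$.

The flows $q^j$ in phase $j$ are as follows. Producer $k$ sends $d^j_k$ to junction $\vartheta^j_k$. Consumer $i$ draws $|d^j_i|\Lambda(\vartheta^j_i,\theta)$ from each junction $\theta$. Tube $\ell$ carries $v_\ell/\mu_j$ from junction $\theta^j_\ell$ to junction $\theta^{j-1}_\ell$. All other flows vanish. By \eqref{eq:tubes}, the mass balance at junction $\theta$ is the identity $\omega^j_\theta+W^{j-1}_\theta=W^j_\theta$.

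\emph{Step 3: an approximate trajectory.} In phase $j$, let $u_k=\vartheta^j_k$ and define $\hat T$ as follows. Junction $\theta$ and all its edges have temperature $\theta$. Terminal $k$, node $k'$ and the edge between them have temperature $\vartheta^j_k$. The direct edges have a constant temperature in $I$. In tube $\ell$, $\hat T$ is the exact response to the inlet temperature $\theta^j_\ell$ from the uniform initial temperature $\theta^{j-1}_\ell$.

Since $\Lambda$ preserves means, $\hat T$ satisfies \eqref{eq:thermal} at every cell except the edges into which the tubes discharge. The step response of the last cell of a tube at time $\mu_j\tau$ is $\mathbb P(Y\le\tau)$, where $Y$ is an Erlang variable with mean $1$ and variance $1/\nu$. The residual caused by tube $\ell$, integrated over the phase, is therefore
\[
v_\ell|\theta^j_\ell-\theta^{j-1}_\ell|\int_0^1\mathbb P(Y\le\tau)\,\mathrm d\tau\le v_\ell\Delta\,\mathbb E(1-Y)^+\le v_\ell\Delta\delta .
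\]
Exactly one tube volume passes during the phase, and the tube's temperatures stay between its two labels. By its energy balance, the left-hand side above also equals the final $\|\cdot\|_V$ distance of the tube from the uniform temperature $\theta^j_\ell$. This is the jump of $\hat T$ in that tube. Each other cell contributes a jump of at most $\delta\Delta$. Thus residuals and jumps total at most $C\delta$ per period.

\emph{Step 4: from the schedule to a flow law.} By Assumption~\ref{as:2} and $\dim\mathcal D\ge2$, there are $\tilde d^j\in D$ with $\|\tilde d^j-d^j\|\le\delta$ such that no two of $\bar d,\tilde d^1,\dots,\tilde d^L$ are proportional. Routing $\tilde d^j-d^j$ through one fixed junction gives flows $\tilde q^j$ that satisfy \eqref{eq:mass} for $\tilde d^j$, with $\|\tilde q^j-q^j\|\le2\delta$. Let $\bar q$ be the flow that sends an allocation producing $\bar x$ through the direct edges. By interpolating the chord flows with odd continuous functions on the sphere, we obtain a flow law $\varphi$ with $\varphi(\tilde d^j)=\tilde q^j$ and $\varphi(\bar d)=\bar q$.

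This pumped network has an equilibrium with port value $\bar x$. Drive it with $d=\tilde d^j$ and $u_k=\vartheta^j_k$ in phase $j$. By Lemma~\ref{le:balance}.(III), the residuals and jumps of $\hat T$ still total at most $C\delta$ per period.

\emph{Step 5: removal of the pumps.} Take the pipe network of Theorem~\ref{th:thermal} with $\varepsilon=\delta$, and let $x'(t)$ be its port signal under the same input. Let $\bar x'$ be its equilibrium port value for the flows and producer temperatures of $\bar x$. Each $|d_k|$ is bounded away from zero on $D$. Lemma~\ref{le:balance}.(II) and Theorem~\ref{th:thermal} therefore give
\[
\limsup_{t\to\infty}\frac1t\int_0^t\|x'-x^\circ\|\le C\delta,\qquad\|\bar x'-\bar x\|\le C\delta .
\]
Let $\sigma=-\sum_j\mu_js(x^j;\bar x)>0$. Since $s$ is bounded and uniformly continuous,
\[
|s(x';\bar x')-s(x^\circ;\bar x)|\le\sigma/2+C\big(\|x'-x^\circ\|+\|\bar x'-\bar x\|\big).
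\]
For small $\delta$, it follows that $\int_0^ts(x';\bar x')\to-\infty$. A storage function would bound this integral from below by $-\mathcal H(T(0))$, so none exists.
\end{proof}

A shifted supply rate vanishes at the equilibrium to which it refers. Where different temperatures mix, this leaves only the energy balance.

\begin{corollary}\label{cor:shift}
In the setting of Theorem~\ref{th:pass}, let $\bar x$ be produced by an allocation with positive entries from supply temperatures $\bar u_k$ that are not all equal. Put $I_0=[\min_k\bar u_k,\max_k\bar u_k]$. Suppose that $s(\bar x;\bar x)=0$, and that all pipe networks are dissipative at their equilibria with port values near $\bar x$. Then there is $\beta\in\mathbb R$ such that
\begin{equation}\label{eq:first}
s(x;\bar x)\ge\beta\sum_kd_k\vartheta_k\qquad\text{for all }x\in D\times I_0^n .
\end{equation}
In particular, the supply rate \eqref{eq:ectropy} fails for some pipe network, whatever storage function is used.
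\end{corollary}

\begin{proof}
Theorem~\ref{th:pass} gives a convex $\psi$ with $s(\cdot;\bar x)\ge s_\psi$. If $\bar\pi$ is the allocation, then
\[
0\ge s_\psi(\bar x)=\sum_{i\in\mathcal C}\Big(\sum_{k\in\mathcal P}\bar\pi_{ki}\psi(\bar u_k)-|\bar d_i|\psi(\bar y_i)\Big).
\]
By Jensen's inequality, each term is nonnegative and hence zero. As all $\bar\pi_{ki}>0$, the function $\psi$ is affine on $I_0$, which gives \eqref{eq:first}. Now change only one consumer temperature $\bar y_i$, which is interior to $I_0$, by $\pm\tau$. The two values of the right-hand side of \eqref{eq:first} add up to zero, whereas $s_{\rm ec}$ is negative at both points.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*), wide, labelindent=0pt]
\item Assumption~\ref{as:2} is essential. The rate \eqref{eq:ectropy} is valid for all networks if $D=\{\bar d\}$. In the situation of Corollary~\ref{cor:shift}, it fails as soon as $D$ is a ball.
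\item Scaling all volumes only rescales time. The networks in Theorem~\ref{th:pass}.(II) may therefore have any prescribed total volume.
\item Suppose that $s$ also depends continuously on the current and equilibrium terminal pressure differences. By Theorem~\ref{th:hyd}.(II), the proof of (II) applies to the rate obtained by substituting $p_k=R_kf(d_k)$ and $\bar p_k=R_kf(\bar d_k)$. Thus adding a fixed multiple of the hydraulic rate $(p-\bar p)^\top(d-\bar d)$ to \eqref{eq:ectropy} does not help, because the last argument of Corollary~\ref{cor:shift} uses only $d=\bar d$.
\end{enumerate}
\end{remark}

\section{Implications for Control Design}

The absence of a dissipation inequality does not by itself exclude other proofs of stability. In this section we show that stability itself fails.

We describe everything that is connected to the terminals, including the controllers, by a fixed $C^1$ system
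\begin{equation}\label{eq:ctrl}
\dot\xi=\Phi(\xi,y),\qquad d=d(\xi,y)\in\mathcal D_+,\qquad u=u(\xi,y),
\end{equation}
of any finite dimension. A \emph{nondegenerate mixing point} is a solution $(\bar\xi,\bar y)$, with nonsingular Jacobian, of the equations $\Phi=0$ and \eqref{eq:alloc}, for some $C^1$ allocation law $\pi$ with positive entries. We also require that the $\bar u_k$ are not all equal. For example, $\pi$ may be the law $\pi_{ki}=d_k|d_i|/\sum_{l\in\mathcal P}d_l$ of a star network.

Let $H(\lambda)$ be the transfer matrix of the linearization of \eqref{eq:ctrl} from $y$ to $(d,u)$, and let $H_d$ be its block from $y$ to $d$. We say that the \emph{flow proportions respond to temperature} if $b^\top H_d\not\equiv0$ for some $b$ with $b^\top\bar d=0$.

\begin{theorem}\label{th:control}
Let Assumption~\ref{as:1} hold. Suppose that \eqref{eq:ctrl} has a nondegenerate mixing point at which the flow proportions respond to temperature. Then, for all $\varepsilon,\lambda_*>0$, there is a pipe network whose interconnection with \eqref{eq:ctrl} has an equilibrium with $(\xi,y)$ within $\varepsilon$ of $(\bar\xi,\bar y)$, at which the linearization has a real eigenvalue larger than $\lambda_*$.
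\end{theorem}

\begin{proof}
Attach each terminal $k$ to a node $k'$, and give each consumer $i$ a further node $i''$. For $k\in\mathcal P$ and $i\in\mathcal C$, let the edges $k'\to i'$ and $k'\to i''$ each carry $\pi_{ki}(d)/2$, and let $i''\to i'$ carry $|d_i|/2$. All volumes equal one. This pumped network is regular and has allocation $\pi$. Let $G^0$ be its transfer matrix at $(\bar d,\bar u)$.

The matrix $H$ is rational and proper, and $G^0$ vanishes at infinity. Hence we can choose $\lambda_0$, larger than $\lambda_*$ and than the spectral radius of $\partial_\xi\Phi$, at which $\det(\mathrm{Id}-G^0H)>0$ and $b^\top H_d\ne0$. For some consumer $i$, the number
\[
\zeta=b^\top H_d(\mathrm{Id}-G^0H)^{-1}\mathbf e_i\big|_{\lambda=\lambda_0}
\]
is then nonzero.

Choose producers $k,l$ with $\bar u_k\ne\bar u_l$. Add $\mu b^\top d$ to the flows of $k'\to i''$ and $l'\to i'$, and subtract it from those of $k'\to i'$ and $l'\to i''$. This preserves the mass balance and the allocation. Since $b^\top\bar d=0$, for every real $\mu$ the flows remain positive on a cone around $\bar d$. In the linearization, the only new terms are the heat input $\mu(\bar u_k-\bar u_l)\,b^\top(d-\bar d)$ at $i''$ and its negative at $i'$. The new transfer matrix is thus $G^\mu=G^0+\mu\gamma\,\mathbf e_i[\,b^\top\ \ 0\,]$, where
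\[
\gamma(\lambda)=\frac{\bar u_k-\bar u_l}{|\bar d_i|}\left[\Big(\frac{|\bar d_i|}{2\lambda+|\bar d_i|}\Big)^2-1\right]\Big(\frac{|\bar d_i|}{\lambda+|\bar d_i|}\Big)^3
\]
is nonzero for $\lambda>0$. At $\lambda_0$ we have
\[
\det(\mathrm{Id}-G^\mu H)=(1-\mu\gamma\zeta)\det(\mathrm{Id}-G^0H),
\]
and we fix $\mu$ so that this is negative.

Apply Proposition~\ref{pr:lin} on a small compact neighborhood of $\bar d$. The allocations of the resulting pipe networks converge to $\pi$ in $C^1$. By nondegeneracy, their interconnections with \eqref{eq:ctrl} have equilibria converging to $(\bar\xi,\bar y)$. For a sufficiently good approximation, the function $\det(\mathrm{Id}-GH)$ formed at this equilibrium is continuous on $[\lambda_0,\infty)$ and negative at $\lambda_0$. It tends to one at infinity, so it vanishes at some $\lambda>\lambda_0$. This $\lambda$ is not an eigenvalue of either linearized subsystem, so by the Schur determinant formula it is an eigenvalue of their interconnection.
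\end{proof}

\begin{remark}
For every regular network $G_d\,\bar d=0$, because scaling all flows preserves an equilibrium. Also, $G_d=0$ if all supply temperatures are equal. Hence $G_dH_d\equiv0$ if the flow proportions do not respond to temperature, or if the supply temperatures agree. In both cases the network enters the linearized loop as if its flows were constant, which is the setting of \cite{MCS22}.
\end{remark}

If the temperatures are also taken to be in steady state, then even the simplest consumers can show arbitrary dynamics, in the spirit of Smale's theorem on competing species \cite{Sma76}. Consider two producers, each supplying half of the total flow. Their constant temperatures $u_1\ne u_2$ are positive when measured from the common return temperature. Let $m\ge2$ consumers with demands $P_i>0$ adjust their flows $\xi_i=|d_i|$ by integral action on the delivered heat:
\begin{equation}\label{eq:demand}
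\dot\xi_i=P_i-\xi_iy_i .
\end{equation}
Put $\theta=(u_1+u_2)/2$ and $\bar\xi=P/\theta$.

\begin{corollary}\label{cor:any}
Let $y$ in \eqref{eq:demand} be the steady-state output \eqref{eq:alloc} of a pipe network. The hyperplane $\bar\xi+\mathbf 1^\perp$ is invariant and exponentially attracting. For every $C^1$ vector field $v$ on $\mathbf 1^\perp\subset\mathbb R^m$ and every $\varepsilon>0$, there are $\rho>0$ and a pipe network for which the dynamics on this hyperplane, in the coordinates $z=(\xi-\bar\xi)/\rho$, are within $\varepsilon$ of $\dot z=v(z)$ in $C^1$ on the unit ball.
\end{corollary}

\begin{proof}
Let $Q=\mathbf 1^\top\xi$. The row sums of any allocation give $\dot Q=\mathbf 1^\top P-\theta Q$, which proves the first claim. On the hyperplane put $\omega=-\rho(v(z)+\theta z)/(u_1-u_2)$, and extend $\omega$ homogeneously in $\xi$. For small $\rho$,
\[
\pi_{1i}=d_1\xi_i/Q+\omega_i,\qquad\pi_{2i}=d_2\xi_i/Q-\omega_i
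\]
is a positive $C^1$ allocation law near the flows with $\|z\|\le1$. It yields $\xi_iy_i=\theta\xi_i+(u_1-u_2)\omega_i$, and hence $\dot z=v(z)$. Corollary~\ref{cor:alloc} completes the proof.
\end{proof}

\section{Conclusions}

For lossless networks with quadratic friction at hydraulic equilibrium, we have shown that pipes alone can imitate any continuous homogeneous law imposed by pumps on the residual branches. With variable flows, the dissipation inequalities shared by all such networks are therefore just those generated by convex functions of temperature. Where different supply temperatures mix, the constant-flow hypothesis of \cite{MCS22} cannot be removed in a network-independent way. A smooth variable-flow design at a nondegenerate mixing point must use information about the network, act on its loops, or keep the flow proportions insensitive to temperature.

The networks constructed here are large, are generally not planar, and have widely spread friction coefficients. Our results do not exclude certificates for a given network or for a restricted class. Open problems include (i) the number of pipes needed for a given accuracy, (ii) the supply rates valid for all planar networks, and (iii) the corresponding characterization with heat losses.

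\appendix

\section{Proof of Lemma~\ref{le:scales}}\label{app:scales}

Build a spanning tree greedily, examining the edges in order of decreasing level. The fundamental loop of each chord $c$ then contains only edges of level at least $l(c)$. Let $F$ be the fundamental loop matrix and $z$ the vector of chord flows. By \eqref{eq:mass}, $q$ is a linear function of $(z,d)$, with $\partial q/\partial z=F^\top$. For $\eta>0$, condition \eqref{eq:friction} is equivalent to
\[
\Psi_c(z,d,\eta):=\sum_eF_{ce}\,\eta^{l(e)-l(c)}k_ef(q_e)=0\qquad\text{for all chords }c.
\]
Only nonnegative powers of $\eta$ occur, so $\Psi$ is $C^1$ up to $\eta=0$. Summing the drops of $p^{l(c)}$ around the loop of $c$ shows that $q^0$ solves these equations at $\eta=0$.

This solution is unique. Indeed, the flow in an edge of level $l$ depends only on $d$ and the chord flows of level at most $l$. At $\eta=0$, the equations of level $l$ state that $\frac13\sum_{l(e)=l}k_e|q_e|^3$ is stationary with respect to the chord flows of level $l$. This function is strictly convex in those flows, since the sum includes the chords themselves. Uniqueness follows by induction on $l$.

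Since $|q^\eta_e(d)|\le\|d\|$, compactness and uniqueness give $q^\eta\to q^0$ uniformly on compact sets. The drops $K_ef(q_e^\eta)$ then converge to those of $p^0$. Where no component of $q^0$ vanishes, $\partial_z\Psi$ at $\eta=0$ is block triangular with positive definite diagonal blocks. The implicit function theorem and the formula $\partial_dz=-(\partial_z\Psi)^{-1}\partial_d\Psi$ give convergence in $C^1$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:dense}}\label{app:dense}

(I) The closure $\overline{\mathcal S}$ is invariant under linear changes of variables. Suppose first that the domain is $\mathbb R^2$, with polar coordinates $(\rho,\phi)$, and allow complex linear combinations. Put $h_j=\rho\,\mathrm e^{\mathrm ij\phi}$. Averaging over rotations shows that $h_j\in\overline{\mathcal S}$ whenever some element of $\overline{\mathcal S}$ has a nonzero $j$th Fourier coefficient. The function $g$ is real and odd, and by \eqref{eq:sqrt} it is not linear. Hence $h_j\in\overline{\mathcal S}$ for some odd $j\ge3$. Moreover,
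\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}h_j(\mathrm e^tx_1,\mathrm e^{-t}x_2)=\frac{1-j}2\,h_{j+2}+\frac{1+j}2\,h_{j-2},
\]
and the difference quotients converge uniformly on the circle. Both coefficients are nonzero for $j\ge3$. By induction and complex conjugation, $\overline{\mathcal S}$ contains $h_j$ for every odd $j$, which proves the planar case.

In higher dimension, let $x_1,x_2$ be two orthonormal coordinates on $\mathcal D$. By the planar case, $\operatorname{Re}h_j(x_1,x_2)\in\overline{\mathcal S}$ for every odd $j>0$. Its product with the spherical harmonic $\operatorname{Re}(x_1+\mathrm ix_2)^j$ is $\rho^{j+1}\cos^2j\phi$, so its projection on the harmonics of degree $j$ is nonzero. This projection is a weighted average over the orthogonal group, so it belongs to $\overline{\mathcal S}$. The harmonics of each degree form an irreducible representation of that group, and those of odd degree span a dense subspace of the odd continuous functions \cite{Gro96}. This proves (I).

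(II) Let $Q$ be a linear form that is positive on $U$. For small $\xi$, the pair $(Q+\xi^\top d,Q)$ satisfies the inequalities in \eqref{eq:sqrt} near $D$, and
\[
g(Q+\xi^\top d,Q)=\sqrt2\,Q\sqrt{1+\xi^\top d/Q}.
\]
The partial derivatives with respect to $\xi$ at $\xi=0$, of all orders, are nonzero multiples of $Q$ times the monomials in $d/Q$. Each is a limit of finite differences, in $C^1$ on $D$. Polynomials are dense in $C^1$ on compact subsets of $U\cap\{Q=1\}$, so linear combinations of the displayed functions approximate any homogeneous $C^1$ function. Absorbing each nonzero coefficient into the arguments of $g$ gives the stated form. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:cycle}}\label{app:cycle}

Take increasing sequences of nonempty finite sets $D_m\subset D$ and $\Theta_m\subset I$ with dense unions, each $\Theta_m$ containing the endpoints of $I$. Suppose that for every $m$ some convex function $\psi_m$ on $\Theta_m$ satisfies $s_{\psi_m}\le s$ on $D_m\times\Theta_m^n$. Interpolate $\psi_m$ linearly and normalize it by $\min\psi_m=0$; adding a constant does not change $s_{\psi_m}$.

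Fix $d\in D_1$, and put all producers at $\theta\in\Theta_m$ and all consumers at $\theta'\in\Theta_m$. This gives $\frac12\|d\|(\psi_m(\theta)-\psi_m(\theta'))\le\max s$, so the $\psi_m$ are uniformly bounded. A subsequence converges on the interior of $I$ to a bounded convex function, which has a continuous convex extension $\psi$ to $I$. Then $s_\psi\le s$ on a dense subset of $X$, and hence on $X$, contrary to the hypothesis.

Thus there is a finite set $X'=D_m\times\Theta^n$, with $\Theta=\Theta_m$, on which $s$ lies outside the cone $\{s_\psi+h:\psi\text{ convex on }\Theta,\ h\ge0\}$. This cone is polyhedral and therefore closed. Separating $s$ from it gives points $x^j\in X'$ and weights $\mu_j>0$, which we normalize to sum to one, such that
\[
\sum_j\mu_js(x^j)<0,\qquad\sum_j\mu_js_\psi(x^j)\ge0\quad\text{for all convex }\psi .
\]
Define two measures on $\Theta$ by
\[
m_{\rm in}(\theta)=\sum_j\mu_j\sum_{k\in\mathcal P:\,\vartheta^j_k=\theta}d^j_k,\qquad m_{\rm out}(\theta)=\sum_j\mu_j\sum_{i\in\mathcal C:\,\vartheta^j_i=\theta}|d^j_i| .
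\]
They have equal mass, and $\sum_\theta\psi(\theta)m_{\rm in}(\theta)\ge\sum_\theta\psi(\theta)m_{\rm out}(\theta)$ for all convex $\psi$. The dilation theorem \cite{Bla53,Str65} states that, for two such measures, there is a row-stochastic matrix $\Lambda$ with $\sum_\theta\Lambda(\theta',\theta)\theta=\theta'$ and $m_{\rm in}(\theta)=\sum_{\theta'}m_{\rm out}(\theta')\Lambda(\theta',\theta)$. The last identity is $\sum_j\omega^j_\theta=0$. \hfill$\blacksquare$

\end{document}
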